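# THE PRICE OF THE WAIST: TIGHT DEPTH BOUNDS FOR EXACTLY SIMULATING DECOUPLED MULTIMODAL TRANSFORMERS WITH SHARED PROJECTIONS AT EQUAL WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unified multimodal models must decide which weights their branches have in common. Hourglass shares the query and key projections over a run of intermediate layers and keeps the value projections private. However, the capacity given up by this choice has been assessed only through ablations. We determine it for exact simulation in a model with softmax attention and arbitrary real-analytic private tokenwise maps, without positional rotations or query-key normalization. The target is a generic decoupled network, to be reproduced at all sequence lengths with the same head configuration. At equal or slightly larger width, we find the greatest reproducible depth for every layerwise pattern of query, key and value sharing. With $m$ branches, a run of $s$ query-key-shared layers in an otherwise decoupled backbone is worth exactly $\lfloor s/m\rfloor$ decoupled layers. Thus twelve consecutive shared layers in a two-branch model are worth six, and twelve isolated ones are worth none. Sharing keys and values instead adds no depth under ordinary multi-head attention, but loses none under grouped-query attention. Query-key sharing costs no depth precisely when the width reaches the query dimension plus the key dimension. The lower bounds place no limit on the size of the private maps.

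## 1 INTRODUCTION

Unified multimodal models (UMMs) perform visual understanding and generation in one attention backbone. At one extreme, Transfusion (Zhou et al., 2025) applies the same backbone weights to every token. At the other, Mixture-of-Transformers (Liang et al., 2024) and BAGEL (Deng et al., 2025) give each branch its own projections and feed-forward networks (FFNs), so that branches meet only inside the softmax. Hourglass (Anonymous, 2026) lies between them. It ties the query and key matrices of its two branches in twelve intermediate layers, and its ablations suggest that tying more layers weakens specialization.

These observations raise the question of how far such a design can be improved. A branch with a powerful private FFN can re-encode its tokens before a shared projection reads them, so sharing might cost nothing. Alternatively, some loss might survive every choice of FFN, and hence every training procedure.

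However, counting parameters cannot decide this, because the private maps may have arbitrarily many. Comparing two networks layer by layer is also insufficient. A deeper network could distribute the heads of one layer over many layers, split a softmax between heads, or compute something and later undo it. We therefore compare input-output functions only. We ask for the greatest depth of a generic decoupled network that a given sharing pattern can reproduce exactly.

All results concern the analytic model of Section 3.1, a fixed head configuration, and agreement at all sequence lengths. Our contributions are as follows:

- We determine the reproducible depth of every sharing pattern, for any number of branches, at equal or slightly larger width (Theorem 1).
- We deduce which projections can be shared without losing depth, and show that a contiguous run is an optimal placement of query-key-shared layers.
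- We find the exact width at which query-key sharing stops costing depth (Theorem 2).

## 2 Related Work

### 2.1 Sharing and Removing Attention Projections

Graef (2024) removes projections from transformers without skip connections. Karbevski & Mijoski (2025) show, under assumptions on normalization and skip connections, that a change of basis turns one of the three projections into the identity. This is the closest earlier result, and our open-layer construction uses their idea. Kayyam et al. (2026) study empirically the tying of different projections to one another. Liu et al. (2026) construct universal transformers with fixed weights, and bound the embedding dimension from below for simulators that match the target's attention matrices.

These works do not treat sharing between branches that attend to one another. In that setting we obtain matching upper and lower bounds, without assuming any correspondence between the internal computations of the two networks.

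### 2.2 Identifiability and Lower Bounds for Attention

Henry et al. (2025) study identifiability of deep attention without softmax. Konda (2026) proves generic identifiability for deep, unmasked, single-head attention with analytic normalizers. Amsel et al. (2024) separate attention layers by head rank, and Chen et al. (2024) prove depth lower bounds for finite-precision decoders.

In contrast, we compare masked multi-head networks of different depths with unrestricted analytic FFNs. Our proof borrows the continuum description of causal attention (Castin et al., 2024; Furuya et al., 2024) and the transcendence theorem of Ax (1971).

## 3 Method

### 3.1 Overall Architecture

**Tokens and Mask.** An input consists of $m\ge2$ consecutive, possibly empty, segments of tokens in $\mathbb R^d$, one per branch. A token of branch 1 sees itself and earlier tokens. A token of branch $a\ge2$ sees all tokens of branches $1,\dots,a$. For $m=2$ this is the hybrid mask of Hourglass, with causal understanding followed by bidirectional generation.

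**Layers.** Each layer has $h\ge2$ heads of dimension $k$, where $d=hk$. The heads form $g$ equal key-value groups (Ainslie et al., 2023), and $[j]$ denotes the group of head $j$. Put $d_{kv}=gk$. Ordinary multi-head attention has $g=h$.

In a network of width $D$ and depth $T$, a token $x$ of branch $a$ starts in the state $z_1=E^a_{\rm in}(x)\in\mathbb R^D$. Layer $t$ computes

$$y_t=N_t^a(z_t)\in\mathbb R^D,\qquad q_{tj}=Q^a_{tj}y_t,\qquad \kappa_{tj}=K^a_{t[j]}y_t,\qquad v_{tj}=V^a_{t[j]}y_t, \tag{1}$$

$$o_{tj}=\frac{\sum_u e^{q_{tj}\cdot\kappa_{tj}(u)}\,v_{tj}(u)}{\sum_u e^{q_{tj}\cdot\kappa_{tj}(u)}},\qquad z_{t+1}=F_t^a(z_t,o_t), \tag{2}$$

where $u$ ranges over visible tokens and $o_t\in\mathbb R^d$ concatenates the heads. The output is $E^a_{\rm out}(z_{T+1})\in\mathbb R^d$. The private maps $E_{\rm in},N,F,E_{\rm out}$ are arbitrary everywhere real-analytic functions.

**Sharing Patterns.** Stacking the blocks in Eq. 1 gives $Q_t^a$ with $d$ rows and $K_t^a,V_t^a$ with $d_{kv}$ rows each. A pattern specifies, for each layer, a set $\Sigma_t\subseteq\{Q,K,V\}$ of projections that must be the same for all branches.

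### 3.2 Branch-by-Branch Simulation

Let $n(\Sigma)$ be the total number of rows of the projections in $\Sigma$. A layer is *open* if $n(\Sigma)\le d$. It is *half-open* if $n(\Sigma)>d\ge n(\Sigma\setminus\{Q\})$, and *closed* otherwise.

Table 1: Layer types.

| Shared projections | Multi-head ($g=h$) | Grouped-query ($g<h$) |
|---|---|---|
| none, $Q$, $K$ or $V$ | open | open |
| $QK$ (Hourglass) or $QV$ | half-open | half-open |
| $KV$ | closed | open |
| $QKV$ | closed | half-open |

A *unit* is an interval of layers that either contains an open layer or has at least $m-1$ half-open layers before its last layer. The *capacity* of a pattern is the largest number of disjoint units it contains.

Each unit can reproduce one decoupled layer, as summarized in Algorithm 1. The derivation is in Appendix A.

**Algorithm 1** Simulating one decoupled layer in one unit

> **if** the unit contains an open layer **then**
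> &emsp;update all branches in that layer
> **else**
> &emsp;**for** $a=m,m-1,\dots,2$ **do** update branch $a$ in the next half-open layer
> &emsp;update branch 1 in the last layer of the unit
> **end if**
> Leave all states unchanged in the remaining layers

## 4 Results

### 4.1 Setup

A *reference* is a network of width $d$ and depth $L$ with no sharing, identity input and output maps, and

$$F_\ell^a(z,o)=\Phi_\ell^a(z+O_\ell^ao). \tag{3}$$

Here $O_\ell^a$ is a $d\times d$ matrix, and $N_\ell^a,\Phi_\ell^a$ are analytic, fix $0$, and have Jacobian $I$ at $0$. Bias-free blocks with RMSNorm (with a positive stabilizer) and a residual SwiGLU FFN have this form, once gains and scale factors are absorbed into the weights.

The reference is *generic* if the following hold.

- **(G1)** Every square matrix whose entries are copied from pairwise different positions of the matrices $Q_\ell^a,K_\ell^a,V_\ell^a$ is nonsingular.
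- **(G2)** All minors of $Q_\ell^aO_\ell^a$ for $\ell\le L$, and of $K_{\ell+1}^aO_\ell^a$ for $\ell<L$, are nonzero.

These conditions exclude the zeros of finitely many nonzero polynomials, so they hold for almost all weights.

A *simulator* is any network from Section 3.1 with the same $h,k,g$. It *reproduces* the reference if their outputs agree on all inputs of all lengths. By analyticity, it is equivalent to require agreement for tokens in any fixed open ball.

### 4.2 Overall Capacity

**Theorem 1.** *Let $d\le D\le d+d_{kv}/20$. Fix a sharing pattern and a generic reference of depth $L$. Some simulator of width $D$ with this pattern reproduces the reference if and only if $L$ is at most the capacity of the pattern.*

Algorithm 1 is therefore optimal for every pattern. The lower bound, proved in Appendix B, has three steps.

1. We perturb a long context slightly. The response of a deep network is a sum of exponential kernels, one for each head. Independence of these kernels forces every attention score of the reference to reappear in the simulator.
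2. A narrow simulator cannot hold both the input of a reference layer and many of its partial results. For each branch, most heads of that layer must therefore run in a single simulator layer.
3. These layers must occur in order, and sharing limits which branches can use the same one.

### 4.3 Consequences for the Design

Except under *Scaling Up*, the statements below concern exact reproduction at the widths of Theorem 1.

**Effect of Sharing Depth.** Suppose that $p$ layers are decoupled and the others share $QK$ in maximal runs of lengths $s_1,s_2,\dots$. A unit either contains a decoupled layer or occupies at least $m$ layers of one run. Hence

$$\text{capacity}=p+\sum_i\lfloor s_i/m\rfloor. \tag{4}$$

A two-branch backbone of 28 layers with twelve consecutive shared layers has capacity 22.

**Effect of Sharing Placement.** For a fixed number of shared layers, Eq. 4 is maximized by a single run, which is the choice made in Hourglass. Isolating the twelve layers would lower the capacity from 22 to 16. The position of the run does not enter Eq. 4, so this measure does not explain the reported advantage of intermediate over shallow sharing.

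**Choice of Shared Projections.** With $g=h$, private values are essential to a query-key-shared run: tying them too reduces its contribution to zero. With $g<h$, tying the values as well causes no further loss, and sharing $KV$ in place of $QK$ removes the loss altogether.

**Scaling Up.** Extra width removes the cost at an exact threshold.

**Theorem 2.** *Suppose that $s$ of $T$ layers share $QK$ and the rest are decoupled. If $D\ge d+d_{kv}$, every generic reference of depth $T$ can be reproduced. If $D<d+d_{kv}$, reproducing a generic reference of depth $L$ requires*

$$L\le T-\frac s3\left(1-\frac D{d+d_{kv}}\right). \tag{5}$$

*In particular, for $s\ge1$, depth $T$ is attainable exactly when $D\ge d+d_{kv}$.*

The proof is in Appendix C.

**Scope.** The model omits positional rotations and per-head query-key normalization, and analyticity excludes ReLU. The theorems do not quantify approximation error or predict benchmark scores. The constructions use private changes of basis, so they do not claim to save parameters. For $d+d_{kv}/20<D<d+d_{kv}$, the exact depth remains open.

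## 5 Conclusion

We have determined, in an analytic model at nearly equal width, how deep a generic decoupled network each sharing pattern can reproduce exactly. With two branches, a consecutive pair of query-key-shared layers replaces one decoupled layer, and no private analytic FFN improves this rate. Enough extra width recovers the lost depth. Under grouped-query attention, so does sharing keys and values instead.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## APPENDIX

Tildes mark quantities of the simulator, and $\partial$ denotes a Jacobian.

## A DERIVATION OF THE SIMULATION

It suffices to take $D=d$, since extra coordinates can be held at zero. Fix a reference layer and omit its index. A branch is left unchanged by choosing $\tilde F(z,o)=z$.

Suppose $n(\Sigma)\le d$. By (G1), the stacked projections of branch $b$ in $\Sigma$ have independent rows. Complete them to an invertible $d\times d$ matrix $C^b$, and set

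$$\tilde N^b=C^bN^b,\qquad \tilde W^b=W^b(C^b)^{-1}\quad\text{for }W\in\{Q,K,V\}. \tag{6}$$

All queries, keys and values are preserved. Each projection in $\Sigma$ becomes a coordinate projection that does not depend on $b$. With $\tilde F^b=F^b$, an open layer therefore updates all branches correctly.

To update branch $a$ in a half-open layer, apply Eq. 6 with $\Sigma\setminus\{Q\}$ in place of $\Sigma$. Then give every branch the query matrix $Q^a(C^a)^{-1}$. Use $\tilde F^a=F^a$ and leave the other branches unchanged. Algorithm 1 proceeds in decreasing order of $a$, so all tokens visible to branch $a$ still have their old states. The update is thus correct.

In the last layer, give every branch the projections of branch 1, use $N^1$ and $F^1$, and update only branch 1. This satisfies any sharing constraint. It is correct because branch 1 sees no other branch.

Using $L$ disjoint units in order proves sufficiency in Theorem 1.

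## B LOWER BOUND ANALYSIS

**Definitions.** A *context* $\mu$ is a finite list of blocks $(a_i,w_i,\sigma_i)$, each consisting of a branch, a token and a mass $\sigma_i\ge0$. Its *parameters* are the $w_i$ and $\sigma_i$. For an integer $n$, form an input as follows:

- Begin branch 1 with $n$ zero tokens, called the *padding*.
- In list order, append $\lfloor n\sigma_i\rfloor$ copies of $w_i$ to branch $a_i$.
- Append one token $x$, the *probe*, to a branch $a$.

A *feature* is a coordinate of the probe's output, or of one of its quantities in Eqs. 1–2, in either network. Superscripts indicate the probe's branch when needed.

Let $\mathcal R$ be the ring of finite sums $\sum_r f_r(x)f'_r(w)$, where all factors are real-analytic on $\mathbb R^d$. It is an integral domain closed under partial differentiation. The *mixed Hessian* of $P\in\mathcal R$ is the matrix function $(\partial^2P/\partial x_r\partial w_{r'})_{r,r'}$.

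**Assumptions.** The simulator reproduces a generic reference. We write $e=D-d$. Lemmas 1–4 hold at every width, and Lemmas 5–7 assume $0\le e\le d_{kv}/20$.

**Lemma 1: Limit of Long Contexts.** *As $n\to\infty$, each feature converges to a function $\varphi(x;\mu)$ that is analytic in $x$ and the parameters. For $b\le a$, let $\delta_b\varphi(x,w)$ be its derivative at $\sigma=0$ when the block $(b,w,\sigma)$ is appended to $\mu$. For each head,*

$$\partial o=A(x)\,\partial q,\qquad
\delta_bo=A(x)\,\delta_bq+\exp\big(q(x)\cdot\kappa^b(w)\big)\frac{v^b(w)-o(x)}{S(x)}+r_b(x,w). \tag{7}$$

*Here $A$ and $S>0$ are analytic and independent of $b$, and $r_b$ has entries in $\mathcal R$.*

*Proof.* Padding tokens see only one another. At each layer they therefore have a common state, independent of $n$ and $\mu$.

Give block $i$ a state $\zeta_t(i,s)$ at each relative position $s\in[0,1]$, starting from $E^{a_i}_{\rm in}(w_i)$. Update these states and the probe by Eqs. 1–2 with three changes. The padding has total weight 1. The sum over a block $i'$ becomes $\sigma_{i'}\int ds'$ over its visible positions. The probe has weight 0.

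The padding keeps every denominator positive. The integrals run over $[0,1]$ or $[0,s]$, and $\int_0^sf=s\int_0^1f(su)\,du$. By induction on $t$, all these states are analytic on a neighborhood of their domain.

The finite-$n$ states are bounded uniformly in $n$, since attention takes convex combinations and the other maps are continuous. After division by $n$, the sums in Eq. 2 are Riemann sums, to which the probe contributes $O(1/n)$. A second induction on $t$ gives convergence, uniformly over token positions.

Let $S$ be the limiting denominator, and let $A$ be the Jacobian of the attention average with respect to its query. This gives the first identity. In the second, the first term comes from the change in the query. The second term comes from the new mass, because at $\sigma=0$ the new block has the states of a probe $w$ of branch $b$.

The remaining contribution comes from changes in the old blocks. Old blocks of branch 1 do not see the new block. Every other old block has a state independent of $s$. Thus only finitely many vectors change, and their derivatives depend on $w$ but not on $x$. By the chain rule, their contribution has entries in $\mathcal R$. ∎

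By induction over layers, each $\delta_b\varphi$ is a finite sum of terms $\rho\exp P$ with $\rho\in\mathcal R$. Here $P$ is zero or the *score kernel* $q^a(x)\cdot\kappa^b(w)$ of a head already evaluated.

**Lemma 2: Independence of Exponential Kernels.** *Let $P_1,\dots,P_n\in\mathcal R$ have pairwise different mixed Hessians. If $\sum_i\rho_i\exp P_i=0$ with $\rho_i\in\mathcal R$, then every $\rho_i$ is zero.*

*Proof.* Otherwise take a shortest nontrivial relation over the fraction field of $\mathcal R$, and divide it by its first term. Any partial derivative of the result is a shorter relation, so each remaining term has zero derivatives and is constant. Hence $\exp P=\rho/\rho'$ for some $P,\rho,\rho'\in\mathcal R$, where $P$ has nonzero mixed Hessian.

Let $f_1,\dots,f_r$ be all the $x$-factors of $P,\rho,\rho'$. Choose $x_0$ so that $w\mapsto\nabla_xP(x_0,w)$ is nonconstant. This map takes uncountably many values on the dense open set where $\rho'(\cdot,w)\not\equiv0$. We can therefore choose $w_1,\dots,w_{r+1}$ in that set with $\mathbb Q$-linearly independent values. The Taylor series at $x_0$ of

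$$u_i=P(\cdot,w_i)-P(x_0,w_i)$$

are then $\mathbb Q$-linearly independent and have no constant terms.

We use the following consequence of Ax (1971). If $u_1,\dots,u_N$ are $\mathbb Q$-linearly independent complex formal power series in finitely many variables, without constant terms, then $\mathbb C(u_1,\dots,u_N,\exp u_1,\dots,\exp u_N)$ has transcendence degree at least $N$ over $\mathbb C$. Here $N=r+1$, yet that field lies in $\mathbb C(f_1,\dots,f_r)$. This is a contradiction. ∎

If $P$ and $P'$ have equal mixed Hessians, then $\exp(P-P')\in\mathcal R$. Hence every finite sum of terms $\rho\exp P$ has a well-defined *component* for each mixed Hessian, namely the sum of the terms with that Hessian. Taking a component is $\mathcal R$-linear.

**Duties.** A *duty* is a tuple $(\ell,j,a,b)$ with $b\le a$. It stands for reference head $j$ of layer $\ell$ attending from branch $a$ to branch $b$. A simulator head *hosts* this duty if the two score kernels have the same mixed Hessian in every context:

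$$\partial\tilde q^a(x)^\top\partial\tilde\kappa^b(w)=\partial q^a_{\ell j}(x)^\top\partial\kappa^b_{\ell j}(w)\qquad\text{for all }x,w,\mu. \tag{8}$$

A layer hosts a duty if one of its heads does.

In the empty context, the reference's padding stays at zero and all its attention outputs vanish. Hence $y_\ell^a(0)=0$ and $\partial y_\ell^a(0)=I$. Call a context *regular* if all $\partial y_\ell^a(0)$ are invertible. Regularity persists under small changes of the parameters.

**Lemma 3: Form of a Hosting Head.** *If a head hosts $(\ell,j,a,b)$, then in every regular context*

$$\tilde q^a=Gq^a_{\ell j}+\beta,\qquad\tilde\kappa^b=G^{-\top}\kappa^b_{\ell j}+\gamma. \tag{9}$$

*The invertible matrix $G$ and the vectors $\beta,\gamma$ are independent of the probe and analytic in the parameters. Suppose the head also hosts $(\ell',j',a',b')$. If $a=a'$, then $(\ell,j)=(\ell',j')$. If $b=b'$, then $(\ell,[j])=(\ell',[j'])$. In either case both duties have the same $G$.*

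*Proof.* At $x=w=0$, the right side of Eq. 8 has rank $k$. So do $\partial\tilde q^a(0)$ and $\partial\tilde\kappa^b(0)$. Set $w=0$ and multiply by the pseudoinverse of $\partial\tilde\kappa^b(0)$. This gives $\partial\tilde q^a=G\,\partial q^a_{\ell j}$, with $G$ invertible and analytic in the parameters. Setting $x=0$ then gives $\partial\tilde\kappa^b=G^{-\top}\partial\kappa^b_{\ell j}$. Integration yields Eq. 9.

In the empty context, $\partial\tilde q^a(0)$ has the row space of $Q^a_{\ell j}$, and $\partial\tilde\kappa^b(0)$ has that of $K^b_{\ell[j]}$. By (G1) and $h\ge2$, different blocks have different row spaces. This identifies the indices. Either half of Eq. 9 determines $G$, which proves the last claim. ∎

**Choice of Context.** For each simulator head and each duty that it does not host, choose $x,w,\mu$ violating Eq. 8. Concatenate these finitely many contexts and treat all parameters as variables. Blocks of mass zero have no effect, so each violation gives an analytic function of these variables that is not identically zero. All these functions are nonzero simultaneously at points arbitrarily near the origin.

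Thus there are contexts $\mu^*$, with arbitrarily small parameters, in which equality of mixed Hessians occurs only for hosting pairs. We work in such a context and shrink its parameters finitely many times below.

In particular, we take $\mu^*$ regular. We also arrange that, for fixed $(a,b)$, the reference heads have distinct nonzero mixed Hessians. This is possible because their values at $(0,0)$ approach the distinct nonzero matrices $(Q^a_{\ell j})^\top K^b_{\ell[j]}$.

**Signatures.** Fix $(\ell,a)$. By the implicit function theorem there is a probe $\bar x$ with $z_\ell^a(\bar x;\mu^*)=0$, and $\bar x\to0$ with the parameters.

For each $j\le h$, let $\mathcal C_j$ be a copy of the space of $a$-tuples of analytic functions of $w$. Its entries are the *slots* $(j,b)$, $b\le a$. Write $\mathcal C_I=\bigoplus_{j\in I}\mathcal C_j$, and let $\mathcal C$ be the sum over all $j$. The *signature* of a feature $\varphi$ of branch $a$ is the vector

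$$\operatorname{sig}\varphi\in\mathbb R^d\oplus\mathcal C$$

defined as follows. Its first part is $\nabla_x\varphi(\bar x)$. Its slot $(j,b)$ is the component of $\delta_b\varphi$ for the mixed Hessian of duty $(\ell,j,a,b)$, evaluated at $x=\bar x$.

The signature of a vector of features is a column of such vectors. Matrices act on these columns in the usual way, and $\langle u\rangle$ denotes the span of the entries of a column $u$.

Signatures obey the chain rule under tokenwise maps, since components are $\mathcal R$-linear. By Eq. 7, the signature of a head's output is $A(\bar x)\operatorname{sig}q$ plus a *direct part* in $\mathcal C^k$, which comes from the exponential term.

Now consider the reference, and abbreviate $Q=Q_\ell^a$, $K=K_\ell^a$, $O=O_\ell^a$. Only the heads of layer $\ell$ have nonzero direct parts. Hence the entries of $\xi=\operatorname{sig}z_\ell$ lie in $\mathbb R^d$, and for small parameters they form a basis. Since $\partial N_\ell^a(0)=I$,

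$$\operatorname{sig}q_{\ell j}=Q_j\xi,\qquad\operatorname{sig}\kappa_{\ell j}=K_{[j]}\xi. \tag{10}$$

Since $q_{\ell j}(\bar x)=0$, the direct part of head $j$ is

$$\omega_j=\left(\frac{v^b_{\ell j}(w)-o_{\ell j}(\bar x)}{S_{\ell j}(\bar x)}\right)_{b\le a}. \tag{11}$$

Each $\partial v^b_{\ell j}(0)$ has rank $k$. So every nontrivial combination of the $k$ entries of $\omega_j$ is nonzero in every slot $(j,b)$. Stack the $\omega_j$ into a column $\omega$, whose $d$ entries are therefore independent. Put $\Omega_j=\langle\omega_j\rangle$ and $\Omega=\langle\omega\rangle$.

Let $A$ be the block-diagonal matrix of the Jacobians $A(\bar x)$ in layer $\ell$. Eq. 3 gives

$$\operatorname{sig}z_{\ell+1}=\partial\Phi_\ell^a\,(I+OAQ)(\xi+M\omega),\qquad M=(I+OAQ)^{-1}O. \tag{12}$$

Later layers only multiply this column by their Jacobians. As the parameters tend to zero, these Jacobians and $\partial\Phi_\ell^a$ tend to $I$, while $A\to0$ and $M\to O$. For small parameters, the signatures of the output therefore span

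$$X=\langle\xi+M\omega\rangle.$$

If $\ell<L$, we also have $\operatorname{sig}y_{\ell+1}=B(\xi+M\omega)$ with $B\to I$. By (G2), we may assume for every $(\ell,a)$ that

$$\text{all minors of }QM\text{ and, if }\ell<L,\text{ of }K^a_{\ell+1}BM\text{ are nonzero.} \tag{13}$$

In particular, $M$ is invertible.

For the simulator, let $Z_t=\langle\operatorname{sig}\tilde z_t\rangle$ and $Z_t^0=Z_t\cap\mathcal C$. Let $\tilde\omega_{ti}$ be the direct part of head $i$ in layer $t$. Put $H_{ti}=\langle\tilde\omega_{ti}\rangle$ and $U_t=\sum_{t'\ge t}\sum_iH_{t'i}$.

**Lemma 4: Evolution of Signatures.** *For each $(\ell,a)$ the following hold.*

1. *The column $\tilde\omega_{ti}$ vanishes in the slots of duties that its head does not host. Each $H_{ti}$ lies in a single $\mathcal C_j$.*
2. *We have $Z_{t+1}\subseteq Z_t+\sum_iH_{ti}$. For all $t\le T+1$, we have $X\subseteq Z_t+U_t$ and $\dim Z_t^0\le e$.*
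3. *If layer $t$ hosts $(\ell',j,a,b)$, then $\langle\operatorname{sig}q^a_{\ell'j}\rangle\subseteq Z_t$. If it hosts $(\ell',j,a',a)$, then $\langle\operatorname{sig}\kappa^a_{\ell'j}\rangle\subseteq Z_t$.*
4. *Every duty $(\ell,j,a,b)$ is hosted.*

*Proof.* Part 1 follows from the choice of $\mu^*$ and Lemma 3.

The first inclusion in part 2 is the chain rule. The limiting outputs of the two networks agree in all contexts, so they have equal signatures. Hence $X\subseteq Z_{T+1}\subseteq Z_t+U_t$. Since $X$ projects onto $\mathbb R^d$ and $U_t\subseteq\mathcal C$, the space $Z_t$ also projects onto $\mathbb R^d$. As $\dim Z_t\le D$, the kernel $Z_t^0$ has dimension at most $e$.

For part 3, differentiate Eq. 9. The variations of $G,\beta,\gamma$ depend only on $w$. They contribute terms in $\mathcal R$, which affect no slot. Thus $\operatorname{sig}q=G^{-1}\operatorname{sig}\tilde q$ and $\operatorname{sig}\kappa=G^\top\operatorname{sig}\tilde\kappa$ in the respective cases. The entries on the right lie in $Z_t$ by the chain rule.

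Finally, $Z_1\subseteq\mathbb R^d$, so part 2 gives $\Omega=\langle M\omega\rangle\subseteq U_1$. The space $\Omega$ is nonzero in every slot, so part 4 follows from part 1. ∎

**Lemma 5: Existence of a Main Layer.** *For each $(\ell,a)$ there is a simulator layer $t=t(\ell,a)$, called its main layer, with these properties.*

1. *At most $e/k$ indices $j$ have a duty $(\ell,j,a,\cdot)$ hosted after layer $t$.*
2. *There are a set $\mathcal J$ of heads of layer $t$ with $k|\mathcal J|\ge d-5e$, and an injection $i\mapsto j(i)$, such that each $i\in\mathcal J$ hosts $(\ell,j(i),a,b)$ for all $b\le a$.*
3. *Some $\mathcal J_0\subseteq\mathcal J$ has pairwise different groups $[j(i)]$ and satisfies*

$$k|\mathcal J_0|\ge\sum_{i\in\mathcal J_0}\dim\big(H_{ti}\cap\Omega_{j(i)}\big)\ge d_{kv}-5e. \tag{14}$$

*Proof.* Let $I_t$ be the set of $j$ for which some duty $(\ell,j,a,\cdot)$ is hosted in layer $t$ or later. Then $U_t\subseteq\mathcal C_{I_t}$. Write $Q_I$ for the rows of $Q$ belonging to a set $I$ of heads.

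By Lemma 4 and Eq. 10, the space $Z_t+U_t$ contains both $\langle Q_{I_t}\xi\rangle$ and $X$. Subtracting and intersecting with $\mathcal C$ gives

$$\langle Q_{I_t}M\omega\rangle\subseteq Z_t^0+U_t. \tag{15}$$

Project onto the summands $\mathcal C_j$ with $j\notin I_t$. This removes $U_t$, and Eq. 13 yields

$$k\min\{|I_t|,\,h-|I_t|\}\le e. \tag{16}$$

We have $|I_1|=h$ and $I_{T+1}=\emptyset$. Let $t$ be the last layer with $k|I_t|>e$. Then $k|I_{t+1}|\le e$, which is part 1, and Eq. 16 gives $k|I_t|\ge d-e$.

The left side of Eq. 15 is now a subspace of $\Omega$ of dimension at least $d-e$. Therefore $\dim(\Omega\cap U_t)\ge d-2e$. Both $\Omega$ and $U_t$ are direct sums of their intersections with the $\mathcal C_j$, so

$$\sum_j\dim(\Omega_j\cap U_t)\ge d-2e.$$

Say that a head *serves* $j$ if it hosts a duty $(\ell,j,a,\cdot)$. Each of the $h$ heads of layer $t$ serves at most one index. Together they serve all of $I_t\setminus I_{t+1}$, which has at least $h-2e/k$ elements. So at most $2e/k$ indices are served by two or more of them.

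Discard those indices and the indices in $I_{t+1}$. This lowers the sum by at most $3e$. For each remaining $j$ with a nonzero term, $U_t\cap\mathcal C_j=H_{ti}$ for a single head $i$ of layer $t$. Let $\mathcal J$ consist of these heads, so that

$$\sum_{i\in\mathcal J}\dim\big(H_{ti}\cap\Omega_{j(i)}\big)\ge d-5e.$$

A nonzero vector of $\Omega_j$ is nonzero in all its slots. Each such head therefore hosts all $a$ duties, which proves part 2.

For part 3, keep the largest term from each reference group. A group has $h/g$ heads, so the retained sum is at least $(g/h)(d-5e)\ge d_{kv}-5e$. ∎

**Lemma 6: Restrictions Imposed by Sharing.** *If $a\ge2$, then layer $t(\ell,a)$ is not closed. If $a'<a$ and $t(\ell,a')=t(\ell,a)$, then this layer is open.*

*Proof.* Fix $a'<a$ and $t=t(\ell,a)$, with $\mathcal J,\mathcal J_0$ from Lemma 5. For a probe $w$ of branch $b\in\{a',a\}$, put $y=y_\ell^b(w)$. By regularity, the values of $y$ include an open set. We express three families of simulator quantities in terms of $y$, omitting layer indices.

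*Keys.* For $i\in\mathcal J_0$, Lemma 3 gives

$$\tilde\kappa_i^b=G_i^{-\top}K^b_{[j(i)]}y+\text{const}, \tag{17}$$

with the same $G_i$ for both branches. These are at least $d_{kv}-5e$ scalar quantities.

*Values.* For $i\in\mathcal J_0$, choose a subspace $W_i\subseteq\mathbb R^k$ that $\eta\mapsto\eta\cdot\tilde\omega_{ti}$ maps isomorphically onto $H_{ti}\cap\Omega_{j(i)}$. Put $\beta_i=\tilde q_i^a(\bar x)$. Comparing the slots given by Eqs. 7 and 11, we obtain for $\eta\in W_i$

$$\eta\cdot\tilde v_i^b=\text{const}+\exp(-\beta_i\cdot\tilde\kappa_i^b)\;\eta'\cdot\big(V^b_{[j(i)]}y-o_{j(i)}(\bar x)\big). \tag{18}$$

The map $\eta\mapsto\eta'$ is linear, injective and independent of $b$. It absorbs the ratio of the two denominators. Bases of the $W_i$ give at least $d_{kv}-5e$ scalar quantities.

*Queries.* This family is used only when $t(\ell,a')=t$. Let $\mathcal J'$ and $j'$ be the set and injection for $(\ell,a')$. Each $i\in\mathcal J\cap\mathcal J'$ hosts both $(\ell,j(i),a,1)$ and $(\ell,j'(i),a',1)$. These duties have the same key branch, so Lemma 3 gives a common $G_i$ with

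$$\tilde q_i^a=G_iQ^a_{j(i)}y+\text{const},\qquad\tilde q_i^{a'}=G_iQ^{a'}_{j'(i)}y+\text{const}. \tag{19}$$

These are $k|\mathcal J\cap\mathcal J'|\ge d-10e$ scalar quantities.

Take two families whose projections are shared. Each of their quantities is obtained by applying a linear functional on $\mathbb R^D$ to $\tilde y_t^b$, with the same functional for both branches. We claim that these functionals are independent.

Suppose a linear combination of them vanishes. By Eqs. 17–19, for each $b$ we obtain a sum of polynomials times exponentials of linear forms in $y$ that vanishes on an open set. Value terms with $\beta_i\ne0$ have nonzero linear forms in the exponent. These forms are pairwise different, because the groups $[j(i)]$ differ and $K^b$ has independent rows. Exponentials of different linear forms are independent over the polynomials. So each such term has $\eta'=0$, and hence $\eta=0$.

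For value terms with $\beta_i=0$, the exponential in Eq. 18 equals 1 on both branches. The linear parts of the two identities thus give one vanishing combination of the rows of two of the following three families of blocks:

$$\big(K^{a'}_{[j(i)]}\;\;K^a_{[j(i)]}\big),\qquad\big(V^{a'}_{[j(i)]}\;\;V^a_{[j(i)]}\big),\qquad\big(Q^{a'}_{j'(i)}\;\;Q^a_{j(i)}\big).$$

There are at most $2d$ rows, each of length $2d$, and no position of a reference matrix occurs twice. By (G1), all coefficients vanish. Since the $G_i$ are invertible and $\eta\mapsto\eta'$ is injective, the claim follows.

If the layer is closed, then $d_{kv}=d$ and $K,V$ are shared. Taking $a'=1$ gives $2(d-5e)\le d+e$, that is, $d\le11e$.

If the layer is half-open and $t(\ell,a')=t$, then $Q$ and at least one of $K,V$ are shared. This gives $(d-10e)+(d_{kv}-5e)\le d+e$, that is, $d_{kv}\le16e$.

Both conclusions contradict $e\le d_{kv}/20$. ∎

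**Lemma 7: Order of the Main Layers.** *For all branches $a,a'$, we have $t(\ell,a)\le t(\ell,1)$. If $\ell<L$, we also have $t(\ell,1)<t(\ell+1,a')$.*

*Proof.* Use the signatures for $(\ell,1)$ throughout, and put $t_0=t(\ell,1)$.

For the first inequality, let $I$ be the set of $j$ for which $(\ell,j,1,1)$ is hosted after $t_0$. Then $k|I|\le e$. The space $Y=Z_{t_0+1}+\mathcal C_I$ contains $X$ and every $Z_t$ with $t>t_0$.

If $\lambda\in\mathbb R^d$ satisfies $\lambda\cdot\xi\in Y$, then

$$\lambda\cdot M\omega\in\Omega\cap\big(Z^0_{t_0+1}+\mathcal C_I\big).$$

This intersection has dimension at most $e+k|I|\le2e$, so the same bound holds for the space of such $\lambda$.

However, layer $t(\ell,a)$ hosts duties $(\ell,j,a,1)$ from at least $(d_{kv}-5e)/k$ groups. By Lemma 4(3) and Eq. 10, $Z_{t(\ell,a)}$ contains $\lambda\cdot\xi$ for at least $d_{kv}-5e>2e$ independent vectors $\lambda$. Hence $t(\ell,a)\le t_0$.

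For the second inequality, suppose that $t'=t(\ell+1,a')\le t_0$. By Lemmas 5 and 4(3), there is a matrix $K'$, consisting of at least $d_{kv}-5e$ rows of $K^1_{\ell+1}$, such that

$$\langle K'B(\xi+M\omega)\rangle\subseteq Z_{t'}. \tag{20}$$

Let $t''\ge t'$ be the first layer for which the set $J$ of indices $j$, with $(\ell,j,1,1)$ hosted in layers $t',\dots,t''$, satisfies $k|J|\ge d-5e$. It exists because layer $t_0$ alone hosts that many. Let $J^-$ be the corresponding set for layers $t',\dots,t''-1$. By minimality, $k(h-|J^-|)>5e$.

The space $Y'=Z_{t'}+\mathcal C_{J^-}$ contains $Z_t$ for $t'\le t\le t''$. It therefore contains $\langle Q_j\xi\rangle$ and $\langle K_{[j]}\xi\rangle$ for every $j\in J$. These involve at least $(d-5e)+(d_{kv}-5e)\ge d$ different rows, which span $\mathbb R^d$ by (G1). Thus $\langle\xi\rangle\subseteq Y'$, and Eq. 20 gives

$$\langle K'BM\omega\rangle\subseteq Z^0_{t'}+\mathcal C_{J^-}.$$

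Project onto the summands $\mathcal C_j$ with $j\notin J^-$. By Eq. 13,

$$\min\{d_{kv}-5e,\;k(h-|J^-|)\}\le e.$$

Both terms exceed $e$, a contradiction. ∎

**Theorem 1: Necessity.** Put $t(0,1)=0$. By Lemma 7, the intervals $(t(\ell-1,1),\,t(\ell,1)]$ for $\ell=1,\dots,L$ are disjoint, and the $\ell$-th contains every $t(\ell,a)$.

If one of these main layers is open, the interval is a unit. Otherwise Lemma 6 shows that its $m$ main layers are distinct, and that those with $a\ge2$ are half-open. These $m-1$ layers precede the last layer $t(\ell,1)$, so the interval is again a unit.

The capacity is therefore at least $L$. Together with Appendix A, this proves Theorem 1. ∎

## C WIDTH THRESHOLD FOR QUERY-KEY SHARING

**Theorem 2: Sufficiency.** Let $D=d+d_{kv}$, and keep the reference state in the first $d$ coordinates. In each layer, use the reference's update $F^a$ and set

$$\tilde N^a=\begin{pmatrix}Q^aN^a\\K^aN^a\end{pmatrix},\qquad\tilde Q=(I\;\;0),\qquad\tilde K=(0\;\;I),\qquad\tilde V^a=\big(V^a(Q^a)^{-1}\;\;0\big). \tag{21}$$

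All queries, keys and values are preserved, and $\tilde Q,\tilde K$ do not depend on $a$. Larger widths follow by padding with zeros.

**Theorem 2: Necessity.** Consider the $3hL$ duties with $(a,b)\in\{(1,1),(2,1),(2,2)\}$. By Lemma 4(4), all are hosted. By Lemma 3, a head hosts at most one of each kind, so a layer hosts at most $3h$ of them.

In a shared layer, choose a maximal family of heads that each host three of these duties, with no duty repeated within the family. Let $n$ be its size. Every other head adds at most two further duties, so the layer hosts at most $2h+n$.

By Lemma 3, each head of the family hosts duties of the form

$$(\ell,j',1,1),\qquad(\ell,j,2,1),\qquad(\ell,j,2,2),$$

with $[j']=[j]$ and a common $G$. In the empty context, let $\Gamma=\big(\partial\tilde y_t^1(0)\;\;\partial\tilde y_t^2(0)\big)$, a $D\times2d$ matrix. Differentiating Eq. 9 shows that such a head $i$ satisfies

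$$\tilde Q_i\Gamma=G\big(Q^1_{\ell j'}\;\;Q^2_{\ell j}\big),\qquad\tilde K_{[i]}\Gamma=G^{-\top}\big(K^1_{\ell[j]}\;\;K^2_{\ell[j]}\big). \tag{22}$$

Within the family, the pairs $(\ell,j)$ are distinct, as are the pairs $(\ell,j')$. They cover at least $ng/h$ different pairs $(\ell,[j])$.

Take all the query blocks in Eq. 22 and one key block for each covered pair. They have at most $2d$ rows in total, so these rows are independent by (G1). All of them lie in the row space of $\Gamma$. Hence

$$D\ge nk+\frac{ng}{h}k=\frac nh(d+d_{kv}).$$

Summing over layers gives

$$3hL\le3h(T-s)+s\left(2h+\frac{hD}{d+d_{kv}}\right),$$

which is Eq. 5. ∎
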